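\documentclass[11pt,a4paper]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\spn}{span}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Asymptotically Sharp Leader Bounds for Constant-Gain Controllability
of Undirected Heterogeneous-Topology Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a heterogeneous-topology network, $n$ integrators of order $m\ge2$ exchange
each order of information over a separate undirected graph, and each order has
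one feedback gain shared by all agents. Zhao, Chen, Guan and Wang characterized
when constant gains can make such a network controllable. This paper determines
how far constant gains can fall short of switched, that is, piecewise constant,
gains. For every $n\ge16m^2$, connected unweighted topologies are constructed on
which any single leader suffices with switched gains, whereas constant gains
require at least $(1-1/m)(n-6\sqrt n)$ leaders. The fraction $1-1/m$ is optimal,
even for weighted topologies: if a leader set suffices with switched gains and
the first-order topology is leader-follower connected, then the other agents
split into $m$ classes, each of which can serve as the whole follower set with
constant gains. In addition, for every $n\ge15$, two connected unweighted graphs
are constructed whose Laplacians share only the trivial invariant subspaces,
although each of their linear combinations has at most $19$ distinct
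eigenvalues. For fixed $m$, a single leader then needs $\Theta(n)$ changes of the
gains, which is the largest possible order.

\textbf{Keywords:} Heterogeneous topologies; Controllability; Leader selection;
Switched gains; Kippenhahn's conjecture.
\end{abstract}

\section{Introduction}

Vehicle formations, robot teams and other multi-agent networks (MANs) are
usually steered through a few leaders. The leaders receive external inputs, and
the followers respond only to their neighbors. Since each leader needs its own
command channel, the number of leaders required for controllability is a basic
measure of the quality of a distributed protocol.

The study of this question goes back to Tanner \cite{Tanner}. Rahmani et al.\
traced uncontrollability to symmetries and equitable partitions \cite{Rahmani},
Ji et al.\ identified leader-follower connectedness as a necessary condition
\cite{Ji}, and Zhang et al.\ bounded the controllable subspace by distances and
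partitions \cite{Zhang}. For high-order agents on a single graph, Wang et al.\
reduced controllability to that of the graph \cite{Wang}. Zhao, Chen, Guan and
Wang \cite{Zhao} allowed the $m$ orders of information to use different graphs,
with Laplacians $L_1,\dots,L_m$. Their Theorem~1 says that suitable constant
gains exist exactly when the first graph is leader-follower connected and some
matrix in the \emph{linear span} of $L_1,\dots,L_m$ is controllable. A second
line of work concerns time variation, which can remove fixed modes
\cite{Anderson} and make networks easier to control \cite{Li}. For switched
systems, controllability is decided by the \emph{algebra} that the system
matrices generate \cite{Sun,Xie}.

The span and the algebra lead to the same condition when the graphs coincide,
but not in general. In matrix theory, this is the subject of Kippenhahn's
conjecture \cite{Kippenhahn}, according to which two Hermitian matrices have a
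nontrivial common invariant subspace whenever all their real linear combinations
have a repeated eigenvalue. Shapiro proved the conclusion when the characteristic
polynomial of the pencil has a linear factor whose multiplicity exceeds one third
of the order \cite{Shapiro}. Laffey \cite{Laffey} and Waterhouse
\cite{Waterhouse} disproved the conjecture; see \cite{Lawrence,Klep,Stessin} for
further counterexamples and corrected versions. For general complex matrices,
irreducible pencils of unbounded order with boundedly many eigenvalues follow from
\cite{VdB}. Any real symmetric counterexample can be turned into a pair of
weighted complete graphs, so some gap between constant and switched gains is
implicit in this literature. However, leaders must be placed at vertices, and
their number is not determined by eigenvalue multiplicities. As far as we know,
the size of the gap in the number of leaders has not been found for any $m\ge2$.

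This paper finds it, and so measures how much the criterion of \cite{Zhao} loses
by keeping the gains constant. All results concern undirected topologies, $m\ge2$,
and one gain per order.
\begin{enumerate}
\item For $n\ge16m^2$ there are connected unweighted topologies that need one
arbitrary leader with switched gains, and at least $(1-1/m)(n-6\sqrt n)$ leaders
with constant gains (Theorem~\ref{lower}). Networks of bounded degree come
arbitrarily close to the same fraction (Corollary~\ref{sparse}).
\item For $n\ge15$ there are connected unweighted topologies on which every single
leader controls all $mn$ state dimensions with switched gains, but at most $19m$
of them with constant gains (Theorem~\ref{few}).
\item If the first topology is connected and one leader suffices with switched
gains, then $n-\lceil(n-1)/m\rceil$ leaders suffice with constant gains, for any
positive edge weights (Theorem~\ref{upper}). Hence the fraction $1-1/m$ is sharp.
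\end{enumerate}

Section 2 sets up the model and the two controllability criteria. Section 3 proves
the lower and upper bounds, Section 4 gives two examples, and Section 5 concludes.

\textbf{Notations:} Vectors in $\R^n$ are indexed by the set $\V$ of agents, and
$e_v$ is the unit vector of agent $v$. For $S\subseteq\V$, $\one_S$ is the
indicator vector of $S$, and $B_S$ is the matrix with columns $e_v$, $v\in S$. We
put $\one=\one_\V$. A vector is supported in $S$ if it vanishes outside $S$. The
unit vectors of $\R^m$ are $\varepsilon_1,\dots,\varepsilon_m$. The identity and
all-ones matrices are $I$ and $J$, and $\otimes$ is the Kronecker product.
``Almost all'' refers to Lebesgue measure.

\section{Preliminaries}

\subsection{Graph theory}

All graphs are undirected, have no loops and carry positive edge weights $a_{uv}$.
A graph is unweighted if all its weights equal $1$. Its Laplacian is
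$L=\sum_{uv}a_{uv}(e_u-e_v)(e_u-e_v)^T$, summed over the edges, and $\ker L$ is
spanned by the indicator vectors of the components. The complement of an
unweighted graph on $n$ vertices has Laplacian $nI-J-L$, and the complement of a
disconnected graph is connected. Every Laplacian leaves $\{0\}$, $\spn\{\one\}$,
$\one^\perp$ and $\R^n$ invariant. We call these four subspaces \emph{trivial}. A
graph is \emph{leader-follower connected} if each component contains a leader
\cite{Ji}.

\subsection{Model formulation}

Let $m\ge2$, let $\G_1,\dots,\G_m$ be graphs on $\V$ with Laplacians
$L_1,\dots,L_m$, and let $P\subseteq\V$ be a nonempty set of leaders. The
heterogeneous-topology MAN of \cite{Zhao} is
\begin{equation}\label{net}
\frac{d^mx}{dt^m}=-\sum_{l=1}^m k_lL_l\frac{d^{l-1}x}{dt^{l-1}}+B_Pu,
\qquad x\in\R^n,
\end{equation}
where $k=(k_1,\dots,k_m)\in\R^m$ is the gain vector. Its state consists of $x$ and
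the first $m-1$ derivatives of $x$. The input matrix is $\varepsilon_m\otimes B_P$
and the state matrix is
\[
Q(k)=\sum_{l=1}^{m-1}\varepsilon_l\varepsilon_{l+1}^T\otimes I
-\sum_{l=1}^m k_l\,\varepsilon_m\varepsilon_l^T\otimes L_l .
\]
Put $L(k)=\sum_lk_lL_l$. Let $\mathcal R(P)$ be the smallest subspace that
contains $e_v$ for all $v\in P$ and is invariant under all the $L_l$.

\begin{definition}
Network (\ref{net}) is \emph{controllable with constant gains} if
$(Q(k),\varepsilon_m\otimes B_P)$ is controllable for some $k\in\R^m$. A
\emph{schedule} is a finite sequence of \emph{pieces}, each consisting of a gain
vector and a positive duration. A schedule is \emph{controlling} if, under it,
every initial state can be steered to every final state. The network is
\emph{controllable with switched gains} if it has a controlling schedule.
\end{definition}

The first lemma is Theorem 1 of \cite{Zhao}. We include a proof because both
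directions are used below. Write
\[
k[s]=(k_1,k_2s,\dots,k_ms^{m-1}),\qquad M_k(s)=s^mI+L(k[s]).
\]
Every nonconstant polynomial factor $f(t,\kappa)$ of $\det(tI+L(\kappa))$ is
homogeneous and can be scaled to be monic in $t$. With this scaling,
\begin{equation}\label{monic}
f(s^m,k[s])\ \text{ is monic in $s$, of degree } m\deg f,\ \text{ for every }k.
\end{equation}

\begin{lemma}[\cite{Zhao}]\label{const}
Network (\ref{net}) is controllable with constant gains if and only if $\G_1$ is
leader-follower connected and $(L(\kappa),B_P)$ is controllable for some
$\kappa\in\R^m$. In that case almost all gain vectors make it controllable.
\end{lemma}

\begin{proof}
A left eigenvector of $Q(k)$ with eigenvalue $s$ is determined by its last block,
and the possible last blocks are the left null vectors of $M_k(s)$. By the PBH
test, $k$ makes the network controllable if and only if
\begin{equation}\label{pbh}
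\rank(M_k(s),B_P)=n\quad\text{for all }s\in\C.
\end{equation}
At $s=0$, this fails if $\G_1$ is not leader-follower connected, and otherwise it
holds whenever $k_1\ne0$. Let
\[
\Sigma=\{(t,\kappa)\in\C^{1+m}:\rank(tI+L(\kappa),B_P)<n\}.
\]
The projection of $\Sigma$ to the $\kappa$-space has finite fibers. Its image is
the algebraic set of those $\kappa$ for which $(L(\kappa),B_P)$ is uncontrollable.

If this image contains $\R^m$, it is $\C^m$. Then $\dim\Sigma=m$, so $\Sigma$
contains the zero set of an irreducible factor $f$ of $\det(tI+L(\kappa))$. By
(\ref{monic}), $f(s^m,k[s])$ has a root for every $k$, and (\ref{pbh}) fails there.

Otherwise $\dim\Sigma\le m-1$. The map $(s,k)\mapsto(s^m,k[s])$ has finite fibers
on $\{s\ne0\}$, so the preimage of $\Sigma$ in this set has dimension at most
$m-1$. The vectors $k$ for which (\ref{pbh}) fails at some $s\neq0$ therefore lie
in a proper algebraic subset of $\C^m$.
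\end{proof}

The criterion in the next lemma is the specialization to (\ref{net}) of the
general one in \cite{Sun,Xie}. The proof also records the length of the schedule.

\begin{lemma}\label{switch}
Network (\ref{net}) is controllable with switched gains if and only if
$\mathcal R(P)=\R^n$. In that case there is a controlling schedule with at most
$m(m+1)n$ pieces.
\end{lemma}

\begin{proof}
Let $\mathcal B$ be the range of $\varepsilon_m\otimes B_P$.

Necessity: The subspace $\R^m\otimes\mathcal R(P)$ contains $\mathcal B$ and is
invariant under every $Q(k)$. Thus it contains all states reachable from $0$.

Sufficiency: Put $Q_0=Q(0)$ and $Q_l=Q(\varepsilon_l)$. Since
$Q_0^{m-l}(\varepsilon_m\otimes x)=\varepsilon_l\otimes x$ and
$(Q_0-Q_l)(\varepsilon_l\otimes x)=\varepsilon_m\otimes L_lx$, the images of
$\mathcal B$ under all words in $Q_0,\dots,Q_m$ span $\R^{mn}$. For parameters
$\tau^i\in(0,\infty)^{m+1}$ let
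\[
\Phi_i=e^{\tau^i_0Q_0}\cdots e^{\tau^i_mQ_m},\qquad
\mathcal W_j=\mathcal B+\Phi_1\mathcal B+\dots+\Phi_1\cdots\Phi_j\mathcal B.
\]
Each $\Phi_i$ is the transition matrix of a round of $m+1$ pieces, and the input
during a round can add any vector of $\mathcal B$ to the state at its end. Hence
$\mathcal W_j$ is reachable from $0$ under the rounds $\tau^{j+1},\dots,\tau^1$.

Let $d_j$ be the largest dimension of $\mathcal W_j$. By analyticity it is attained
for almost all parameters. There is $j\le mn-1$ with $d_{j+1}=d_j$, and then
$\Phi_1\cdots\Phi_{j+1}\mathcal B\subseteq\mathcal W_j$ for almost all parameters.
Applying this inclusion to every $j+1$ consecutive parameters gives $d_i=d_j$ for
all $i\ge j$. Fix $\tau^1,\dots,\tau^j$ with $\dim\mathcal W_j=d_j$. Then
$(\Phi_1\cdots\Phi_j)^{-1}\mathcal W_j$ contains $\Phi_{j+1}\cdots\Phi_i\mathcal B$
for all $i\ge j$ and all values of the remaining parameters. Taking Taylor
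coefficients in these parameters, we see that it contains the image of $\mathcal B$
under every word. So $\mathcal W_j=\R^{mn}$, and $j+1\le mn$ rounds suffice.
\end{proof}

\begin{lemma}\label{dim}
Suppose that, for every $\kappa\in\R^m$, the vector $e_v$ lies in an
$L(\kappa)$-invariant subspace of dimension at most $d$. Then, for every $k$, the
controllable subspace of $(Q(k),\varepsilon_m\otimes e_v)$ has dimension at most
$md$.
\end{lemma}

\begin{proof}
The vectors $L(\kappa)^ie_v$, $0\le i\le d$, are dependent for all real $\kappa$,
and hence over the field $\R(\kappa)$. So the monic polynomial $f(t)$ of least
degree over this field with $f(-L(\kappa))e_v=0$ has degree at most $d$. It divides
$\det(tI+L(\kappa))$, and by Gauss's lemma it is a factor $f(t,\kappa)$ in
$\R[t,\kappa]$. Moreover, $f(t,\kappa)e_v$ equals $tI+L(\kappa)$ times a polynomial
vector. Substituting $(s^m,k[s])$ gives $\varphi(s)e_v=M_k(s)\omega(s)$, where
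$\omega$ is a polynomial vector and, by (\ref{monic}), $\varphi$ is monic of degree
at most $md$. Consequently
\[
(sI-Q(k))\sum_{l=1}^m\varepsilon_l\otimes s^{l-1}\omega(s)
=\varphi(s)\,\varepsilon_m\otimes e_v .
\]
Multiply the coefficient of $s^i$ by $Q(k)^i$ and sum over $i$. The left side
telescopes to zero, so $\varphi(Q(k))(\varepsilon_m\otimes e_v)=0$.
\end{proof}

\section{Main results on constant gains}

The first subsection builds one family of unweighted topologies, from which all
the lower bounds follow. The second shows that no choice of topologies or weights
can force a larger fraction of leaders.

\subsection{Lower Bounds for Unweighted Topologies}

The construction consists of $g$ groups of agents attached to a common hub. For
each $k$, every group supports many eigenvectors of $L(k)$. These eigenvectors move
with $k$, so they do not obstruct switched gains.

Fix $g\ge1$, an odd integer $h\ge3$, and an integer $w\ge(m+1)g+1$. The agents are
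a root $r$, path agents $z_0,\dots,z_w$, and $mg+1$ \emph{cells}, each a copy of
$\mathbb Z_h$. The cells are the hub $Y$ and the sets $X_{j,a}$ with $1\le j\le g$
and $1\le a\le m$. Thus
\begin{equation}\label{size}
n=(mg+1)h+w+2 .
\end{equation}
The $j$-th group is $X_j=\bigcup_aX_{j,a}$, and the \emph{number} of the cell
$X_{j,a}$ is $(j-1)m+a$. Fix an agent $o\in Y$, and let $\Pi$ be the $h\times h$
cyclic shift matrix. To join $Y$ to a cell by a $0$--$1$ matrix means to use it as
the adjacency block, with rows indexed by $Y$. The edges are as follows.
\begin{itemize}
\item In $\G_1$, the root is adjacent to all other agents, $z_0z_1\cdots z_w$ is a
path, and $Y$ is joined to every $X_{j,a}$ by $I$.
\item In $\G_2$, there are the edges $rz_0$ and $z_0o$. For each $j$, the hub is
joined to $X_{j,1}$ by $\Pi$ and to $X_{j,2}$ by $J-\Pi^T$, and each $X_{j,a}$ with
$a\ne2$ is a clique. Finally, if $X_{j,a}$ has number $i$, all its agents are
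adjacent to $z_i,\dots,z_{i+d-1}$, where $d=j$ for $a=1$, $d=j+2$ for $a=2$, and
$d=j+1$ for $a\ge3$. Note that $i+d-1\le w$.
\item In $\G_l$ with $l\ge3$, the hub is joined to every $X_{j,l}$ by $I$, and $z_0$
is adjacent to all agents of the cells $X_{j,a}$ with $a\ne l$.
\end{itemize}

Let $\hat L_l$ be the Laplacians after the edge $z_0o$ is deleted, and put
$\hat L(k)=\sum_lk_l\hat L_l$. Then
\begin{equation}\label{seed}
L(k)=\hat L(k)+k_2\delta\delta^T,\qquad\delta=e_{z_0}-e_o .
\end{equation}
Let $H\subset\R^h$ be the space of vectors with zero sum. Let
$\mathcal H\subset\one^\perp$ consist of the vectors that vanish at
$r,z_0,\dots,z_w$ and have zero sum on every cell. We write them as $(y;x)$, where
$y\in H$ is the part on $Y$ and $x_{j,a}\in H$ is the part on $X_{j,a}$.

Once $z_0o$ is deleted, each of $r,z_0,\dots,z_w$ is adjacent to all or none of any
given cell, in each graph. On $H$, the matrix $J$ acts as $0$ and the Laplacian of
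a clique acts as $hI$. So $\mathcal H$ is invariant under $\hat L(k)$, and
$\hat L(k)(y;x)=(y';x')$ with
\begin{equation}\label{action}
y'=\alpha(k)y-\sum_{j,a}C_a(k)x_{j,a},\qquad
x'_{j,a}=\beta_j(k)x_{j,a}-C_a(k)^Ty,
\end{equation}
where
\begin{gather*}
C_1(k)=k_1I+k_2\Pi,\qquad C_2(k)=k_1I-k_2\Pi^T,\qquad
C_a(k)=(k_1+k_a)I\quad(a\ge3),\\
\alpha(k)=(mg+1)k_1+ghk_2+g\sum_{l\ge3}k_l,\qquad
\beta_j(k)=2k_1+(h+1+j)k_2+\sum_{l\ge3}k_l .
\end{gather*}
The values of $d$ were chosen to make $\beta_j$ independent of $a$. Indeed, the
coefficient of $k_2$ arises as $h+1+j$ for $a=1$, as $(h-1)+(j+2)$ for $a=2$, and
as $h+(j+1)$ for $a\ge3$. The terms in $\Pi+\Pi^T$ cancel in $C_1C_1^T+C_2C_2^T$,
which gives
\begin{equation}\label{scalar}
\sum_aC_a(k)C_a(k)^T=\theta(k)I,\qquad
\theta(k)=2k_1^2+2k_2^2+\sum_{a\ge3}(k_1+k_a)^2 .
\end{equation}

\begin{lemma}\label{irr}
For these topologies, every common invariant subspace of $L_1,\dots,L_m$ is
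trivial. In particular, $\mathcal R(\{v\})=\R^n$ for every agent $v$.
\end{lemma}

\begin{proof}
The first three steps show that $\mathcal R=\mathcal R(\{r\})$ equals $\R^n$.

\emph{Step 1: $\mathcal R$ contains $e_o$ and $\mathcal H^\perp$.} From
$L_2e_r=e_r-e_{z_0}$ and $L_2e_{z_0}=2e_{z_0}-e_r-e_o$ we obtain
$e_{z_0},e_o\in\mathcal R$. The vectors $L_1e_{z_i}$ then give
$e_{z_1},\dots,e_{z_w}$ in turn. For $1\le i\le mg$, the neighborhood of $z_i$ in
$\G_2$ is the union of cell number $i$ and some cells with smaller numbers. So the
vectors $L_2e_{z_i}$ give all the $\one_{X_{j,a}}$ by induction. Lastly,
$L_1\one_{X_{1,1}}=2\cdot\one_{X_{1,1}}-he_r-\one_Y$ gives $\one_Y$.

Since $\delta\in\mathcal R$, equation (\ref{seed}) shows that $\mathcal R$ and
$\mathcal R^\perp$ are invariant under every $\hat L(k)$.

\emph{Step 2: $\mathcal R$ contains $(y;0)$ for all $y\in H$.} Let
$\mathcal Y=\{y\in H:(y;0)\in\mathcal R\}$. By Step 1 it contains $e_o-\one_Y/h$.
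By (\ref{action}),
\[
(\hat L_1-2I)(\hat L_2-ghI)(y;0)=\bigl(g(\Pi^T-\Pi)y;\,0\bigr),
\]
so $\mathcal Y$ is invariant under $\Pi-\Pi^T$. The eigenvectors of this matrix
are the Fourier vectors. Its eigenvalues $2\sqrt{-1}\sin(2\pi b/h)$,
$b\in\mathbb Z_h$, are distinct because $h$ is odd. The vector $e_o-\one_Y/h$ has a
nonzero component along every nonconstant Fourier vector. Hence $\mathcal Y=H$.

\emph{Step 3: $\mathcal R^\perp=\{0\}$.} Every vector of $\mathcal R^\perp$ now has
the form $(0;x)\in\mathcal H$. By invariance and (\ref{action}), it satisfies
\begin{equation}\label{leak}
\sum_{j,a}C_a(k)x_{j,a}=0\quad\text{for all }k,
\end{equation}
and $\hat L_2$ multiplies its part on $X_j$ by $h+1+j$. These $g$ numbers are
distinct, so the part on each $X_j$ lies in $\mathcal R^\perp$ as well. Apply
(\ref{leak}) to this part. The coefficient of $k_a$ gives $x_{j,a}=0$ for $a\ge3$.
The coefficient of $k_1$ then gives $x_{j,2}=-x_{j,1}$, and that of $k_2$ gives
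$(\Pi+\Pi^T)x_{j,1}=0$. As $h$ is odd, $\Pi+\Pi^T$ is invertible, so $x=0$.

\emph{Step 4: arbitrary invariant subspaces.} The graph $\G_1$ is connected, while
$\G_1-r$ is not. Thus the complement of $\G_1$ has exactly two components, $\{r\}$
and the rest. It follows that $0$ and $n$ are simple eigenvalues of $L_1$, with
eigenvectors $\one$ and $ne_r-\one$. A common invariant subspace $\mathcal U$
either contains such an eigenvector or is orthogonal to it. Replacing $\mathcal U$
by $\mathcal U^\perp$ if necessary, assume $ne_r-\one\in\mathcal U$. Then
$\mathcal U+\spn\{\one\}$ is invariant and contains $e_r$, so it equals $\R^n$.
Therefore $\mathcal U$ is $\R^n$ or $\one^\perp$.
\end{proof}

\begin{lemma}\label{spec}
For these topologies and every $k\in\R^m$, the following hold.
\begin{enumerate}
\item[i)] For each $j$, $L(k)$ acts as a scalar on a subspace
$\mathcal N_j\subset\one^\perp$ of dimension at least $(m-1)(h-1)$ whose vectors
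are supported in $X_j$.
\item[ii)] On $\one^\perp$, $L(k)$ has at most $(m+3)g+w+4$ distinct eigenvalues.
\end{enumerate}
\end{lemma}

\begin{proof}
i) Let $\mathcal N_j$ consist of the vectors of $\mathcal H$ that are supported in
$X_j$ and satisfy $\sum_aC_a(k)x_{j,a}=0$. This is the kernel of a linear map
$H^m\to H$, so its dimension is at least $(m-1)(h-1)$. It is orthogonal to
$\delta$. By (\ref{seed}) and (\ref{action}), $L(k)$ acts on it as $\beta_j(k)$.

ii) We may assume $k\ne0$, so that $\theta(k)>0$. Let $H_0\subset H$ be the subspace
on which the coordinate corresponding to $o$ vanishes. Let $\mathcal E$ consist of
the vectors $(y;x)$ with $x_{j,a}=C_a(k)^Ty_j$, where $y,y_1,\dots,y_g\in H_0$. By
(\ref{scalar}) this parametrization is injective, so $\dim\mathcal E=(g+1)(h-2)$.
The space $\mathcal E$ is orthogonal to $\delta$ and to all the $\mathcal N_j$. By
(\ref{action}) and (\ref{scalar}), $L(k)$ acts on it by
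\[
y\mapsto\alpha(k)y-\theta(k)\sum_jy_j,\qquad y_j\mapsto\beta_j(k)y_j-y .
\]
This is the Kronecker product of a matrix of order $g+1$ with the identity of
$H_0$. Hence $L(k)$ has at most $2g+1$ distinct eigenvalues on the invariant
subspace $\mathcal E\oplus\mathcal N_1\oplus\dots\oplus\mathcal N_g$. By
(\ref{size}), the codimension of this subspace in $\one^\perp$ is at most
\[
n-1-(g+1)(h-2)-g(m-1)(h-1)=(m+1)g+w+3 .
\]
Adding the two counts proves the claim.
\end{proof}

Some of $\G_2,\dots,\G_m$ may be disconnected. The \emph{connected version} of the
construction replaces each of those by its complement. Lemmas \ref{irr} and
\ref{spec} remain true for it. Indeed, $J$ is a polynomial in $L_1$, so the common
invariant subspaces do not change. On $\one^\perp$, each new combination equals
$cI+L(k')$ for a scalar $c$ and an old combination $L(k')$.

\begin{theorem}\label{lower}
Let $m\ge2$ and $n\ge16m^2$. There are connected unweighted graphs
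$\G_1,\dots,\G_m$ on $n$ agents such that
\begin{enumerate}
\item[i)] Network (\ref{net}) is controllable with switched gains for every choice
of a single leader;
\item[ii)] every leader set that makes it controllable with constant gains has at
least $(1-1/m)(n-6\sqrt n)$ agents.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $g=\lceil\sqrt n/(2m)\rceil$. Since $\sqrt n\ge4m\ge8$,
\[
(4m+1)g\le\tfrac94\sqrt n+4m+1\le\tfrac{13}4\sqrt n+1 .
\]
Let $h$ be the largest odd integer with $(mg+1)h+(m+1)g+3\le n$. The last estimate
gives $(4m+1)g+6\le n$, so $h\ge3$. Also $h\le n/(mg)\le2\sqrt n$. Define $w$ by
(\ref{size}). The choice of $h$ gives $(m+1)g+1\le w\le(3m+1)g+2$. Take the
connected version of the construction. Lemmas \ref{switch} and \ref{irr} prove i).

Suppose that some group $X_j$ contains fewer than $(m-1)(h-1)$ leaders. Then, for
every $k$, the space $\mathcal N_j$ contains an eigenvector of $L(k)$ that vanishes
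at all leaders. By the PBH test and Lemma \ref{const}, the network is not
controllable with constant gains. So at least $(m-1)g(h-1)$ leaders are needed.
Finally,
\[
n-mg(h-1)=h+mg+w+2\le h+(4m+1)g+4\le\tfrac{21}4\sqrt n+5\le6\sqrt n,
\]
which proves ii).
\end{proof}

The large degrees in this construction are not essential.

\begin{corollary}\label{sparse}
Let $m\ge2$, $0<\gamma<1$ and $n_0=\max\{16m^2,\lceil36/\gamma^2\rceil\}$. For every
positive multiple $n$ of $n_0$ there are unweighted graphs $\G_1,\dots,\G_m$ on $n$
agents, with $\G_1$ connected and all degrees at most $n_0+1$, for which one
suitable leader suffices with switched gains, while constant gains require at least
$(1-\gamma)(1-1/m)n$ leaders.
\end{corollary}

\begin{proof}
Take the construction on $n_0$ agents with the parameters of Theorem \ref{lower},
without passing to complements. Form $n/n_0$ disjoint copies and join their roots
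$r_1,r_2,\dots$ by a path in $\G_1$. The vectors of each $\mathcal N_j$ vanish at
the roots, so they remain eigenvectors. Each copy therefore needs at least
$(1-1/m)(n_0-6\sqrt{n_0})\ge(1-\gamma)(1-1/m)n_0$ leaders.

Let $\mathcal R=\mathcal R(\{r_1\})$ and suppose that
$e_{r_1},\dots,e_{r_i}\in\mathcal R$. Let $\mathcal S$ consist of the vectors of
$\mathcal R$ supported in copy $i$. Step 1 of Lemma \ref{irr} applies $L_1$ only to
vectors vanishing at the root, so it is unaffected by the new edges. Thus
$\mathcal S$ contains the indicator vector of the copy, and hence the image of
$e_{r_i}$ under the copy's own first Laplacian. On vectors vanishing at $r_i$, that
Laplacian agrees with $L_1$. It follows that $\mathcal S$ is invariant under all the
Laplacians of the copy. By Lemma \ref{irr}, it contains every vector supported
there. If a next copy exists, $L_1e_{r_i}$ now gives $e_{r_{i+1}}\in\mathcal R$. By
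induction $\mathcal R=\R^n$, and Lemma \ref{switch} applies.
\end{proof}

With a single group, the construction limits what each leader can do.

\begin{theorem}\label{few}
For every $n\ge15$ there are connected unweighted graphs $\G_1,\G_2$ on $n$ agents
such that $L_1,L_2$ have only trivial common invariant subspaces, while
$k_1L_1+k_2L_2$ has at most $19$ distinct eigenvalues for all real $k_1,k_2$. For
any $m\ge2$, Network (\ref{net}) with $\G_l=\G_2$ for $l\ge2$ has the following
properties.
\begin{enumerate}
\item[i)] With any constant gains and any $p$ leaders, its controllable subspace has
dimension at most $19mp$.
\item[ii)] With any $p$ leaders, every controlling schedule has at least $n/(19p)$
pieces.
\item[iii)] With any single leader, some controlling schedule has at most $m(m+1)n$
pieces.
\end{enumerate}
\end{theorem}

\begin{proof}
Write $n=3h+w+2$ with $h\ge3$ odd and $4\le w\le9$. Take the connected version of
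the construction with two topologies and $g=1$. Lemma \ref{irr} gives the claim on
invariant subspaces. By Lemma \ref{spec}, each combination has at most $w+9\le18$
distinct eigenvalues on $\one^\perp$, and so at most $19$ in all.

Since $L(\kappa)$ is symmetric, every $e_v$ lies in an $L(\kappa)$-invariant
subspace of dimension at most $19$. Lemma \ref{dim}, summed over the leaders, proves
i). Under a schedule with $\sigma$ pieces, the states reachable from $0$ form a sum
of $\sigma$ subspaces, each a linear image of the controllable subspace of one
piece. A controlling schedule thus has $19mp\sigma\ge mn$, which is ii). Part iii)
follows from Lemma \ref{switch}.
\end{proof}

\begin{remark}
An almost equitable partition shared by all the topologies gives a common invariant
subspace. By Lemma \ref{irr}, the networks of Theorems \ref{lower} and \ref{few}
have no such partition, apart from those with one cell or $n$ cells. In particular,
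the span condition in Lemma \ref{const} cannot be replaced by the absence of shared
partitions or of common invariant subspaces. The edge $z_0o$ uses a known device: a
perturbation of rank one can destroy a symmetry while changing each multiplicity by
at most one (see, e.g., \cite{Berkolaiko}).
\end{remark}

\subsection{Upper Bound for Weighted Topologies}

The topologies and weights are now arbitrary. The first lemma shows that, for almost
all $k$, a single eigenvalue cannot force more than a fraction $1-1/m$ of any set of
followers to become leaders. The second shows that the requirements of all the
eigenvalues can be met together.

\begin{lemma}\label{rank}
Suppose that $m\ge2$ and $\mathcal R(P)=\R^n$. Then almost all $k\in\R^m$ satisfy
\[
|T|\le m\,\rank\bigl((L(k)-\lambda I)B_T\bigr)
\quad\text{for all }T\subseteq\V\setminus P\text{ and }\lambda\in\R .
\]
\end{lemma}

\begin{proof}
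Let $f$ range over the irreducible factors of $\det(tI-L(k))$ in $\C[t,k]$, scaled
to be monic in $t$. Let $\rho_f(T)$ be the largest rank of $(L(k)-tI)B_T$ on the
irreducible hypersurface $\{f=0\}\subset\C^{1+m}$. The points of this hypersurface
at which the rank is smaller form an algebraic set of dimension at most $m-1$. Their
$k$-coordinates lie in a proper algebraic subset of $\C^m$. The discriminant of $f$
with respect to $t$ is a nonzero polynomial in $k$. So, for almost all real $k$ and
for all $f$ and $T$, the roots of $f(\cdot,k)$ are distinct and the rank equals
$\rho_f(T)$ at each of them. Fix such a $k$.

If $\lambda$ is not an eigenvalue of $L(k)$, the rank is $|T|$. Otherwise
$f(\lambda,k)=0$ for some $f$, and the rank is $\rho=\rho_f(T)$.

Suppose that $\deg f\ge2$. Then two different eigenvalues each have $|T|-\rho$
independent eigenvectors supported in $T$. Hence $2(|T|-\rho)\le|T|$, and
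$|T|\le2\rho\le m\rho$.

Suppose that $f=t-\sum_lc_lk_l$. Each point $(c_l,\varepsilon_l)$ lies on $\{f=0\}$.
Hence $c_l$ is an eigenvalue of $L_l$, so it is real, and $(L_l-c_lI)B_T$ has rank
at most $\rho$. If $|T|>m\rho$, these $m$ matrices have a common nonzero null
vector. This gives a common eigenvector of $L_1,\dots,L_m$ that vanishes on $P$. Its
orthogonal complement contains $\mathcal R(P)$, a contradiction.
\end{proof}

For a single value of $\lambda$, the next lemma is the theorem of Horn \cite{Horn}
and Edmonds \cite{Edmonds} on partitions into independent sets, and we adapt an
exchange proof of such theorems (cf.\ \cite[Section 2.4]{Diestel}). The additional
ingredient is that the supports of two orthogonal vectors cannot meet in exactly one
point. The same intersection property underlies Lov\'asz's criterion for
two-coloring a hypergraph \cite[Problem 13.33]{Lovasz}.

\begin{lemma}\label{part}
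Let $A$ be a real symmetric matrix indexed by $\V$, let $F\subseteq\V$, and let
$q\ge2$ be an integer. The set $F$ can be partitioned into $q$ possibly empty
classes, none of which supports an eigenvector of $A$, if and only if
\begin{equation}\label{density}
|T|\le q\,\rank\bigl((A-\lambda I)B_T\bigr)
\quad\text{for all }T\subseteq F\text{ and }\lambda\in\R .
\end{equation}
\end{lemma}

\begin{proof}
Necessity: The columns of $A-\lambda I$ indexed by any one class are independent,
and some class contains at least $|T|/q$ elements of $T$.

Sufficiency: Let $\nu_\mu(S)$ be the dimension of the space of solutions of
$Ax=\mu x$ supported in $S$. Choose a partition $S_1,\dots,S_q$ of $F$ that
minimizes $\sum_i\sum_\mu\nu_\mu(S_i)$. Suppose that the minimum is positive, say
$\nu_\lambda(S_1)>0$. Fix this $\lambda$ and put $c_v=(A-\lambda I)e_v$.

In a partition, call $v\in S_i$ \emph{loose} if some $\lambda$-eigenvector $x$
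supported in $S_i$ has $x_v\ne0$. A \emph{move} transfers a loose $v$ from its class
$S_i$ to any other class $S_j$. Removing $v$ lowers $\nu_\lambda(S_i)$ by one and
raises no $\nu_\mu(S_i)$. Adding $v$ raises $\nu_\lambda(S_j)$ by at most one. It
does not raise $\nu_\mu(S_j)$ for $\mu\ne\lambda$, because a $\mu$-eigenvector $x'$
supported in $S_j\cup\{v\}$ satisfies
\[
0=x^Tx'=x_vx'_v,
\]
and so vanishes at $v$. Consequently, a move from a minimizing partition must raise
$\nu_\lambda(S_j)$ by exactly one. The new partition is again minimizing, and $v$ is
loose in it.

Consider all partitions obtained from the chosen one by zero or more moves. Let $T$
be the set of agents that are loose in at least one of them. For each of these
partitions put
\[
W_i=\spn\{c_u:u\in S_i\cap T\},\qquad i=1,\dots,q.
\]
If $v\in S_i$ is loose, with eigenvector $x$, then all agents in the support of $x$
are loose and lie in $T$. Since $\sum_ux_uc_u=0$, the vector $c_v$ is a combination
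of the other $c_u$ with $u\in S_i\cap T$. This holds both before and after a move of
$v$. Hence no move changes any of $W_1,\dots,W_q$.

Every $v\in T$ can be brought into every class by moves. So each $W_i$ contains all
the $c_v$ with $v\in T$, and has dimension $\rho=\rank((A-\lambda I)B_T)$. In the
original partition we get $|S_i\cap T|\ge\rho$ for all $i$. The inequality is strict
for $i=1$, because $S_1\cap T$ supports a $\lambda$-eigenvector. Thus $|T|>q\rho$,
which contradicts (\ref{density}).
\end{proof}

\begin{theorem}\label{upper}
Let $m\ge2$ and let $\G_1,\dots,\G_m$ be undirected graphs with arbitrary positive
weights. Suppose that, for the leader set $P$, Network (\ref{net}) is controllable
with switched gains and $\G_1$ is leader-follower connected. Then $\V\setminus P$
has a partition $S_1,\dots,S_m$ such that, for each $i$, the leader set
$\V\setminus S_i$ makes the network controllable for almost all constant gains. In
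particular,
\[
n-\left\lceil\frac{n-|P|}{m}\right\rceil
\]
leaders suffice with constant gains.
\end{theorem}

\begin{proof}
Choose $\kappa\in\R^m$ that satisfies the conclusion of Lemma \ref{rank}. Apply
Lemma \ref{part} with $A=L(\kappa)$, $F=\V\setminus P$ and $q=m$. No eigenvector of
$L(\kappa)$ is supported in $S_i$, so $(L(\kappa),B_{\V\setminus S_i})$ is
controllable by the PBH test. Since $\V\setminus S_i\supseteq P$, the graph $\G_1$
remains leader-follower connected, and Lemma \ref{const} applies. For the last
claim, take a largest class.
\end{proof}

Theorems \ref{lower} and \ref{upper} together give the worst case.

\begin{corollary}\label{sharp}
Consider all Networks (\ref{net}) on $n$ agents with $m\ge2$ undirected topologies
for which $\G_1$ is connected and some single leader suffices with switched gains.
Let $\Lambda_m(n)$ be the maximum, over these networks, of the least number of
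leaders that suffices with constant gains. For $n\ge16m^2$,
\[
\Bigl(1-\frac1m\Bigr)(n-6\sqrt n)\le\Lambda_m(n)\le
n-\left\lceil\frac{n-1}{m}\right\rceil .
\]
Hence $\Lambda_m(n)/n\to1-1/m$ as $n\to\infty$.
\end{corollary}

\begin{remark}
The hypothesis on $\G_1$ in Theorem \ref{upper} cannot be dropped. If $\G_1$ has no
edges and $\G_2$ is a path through all agents, an end of the path suffices as leader
with switched gains. With constant gains, Lemma \ref{const} forces every agent to be
a leader.
\end{remark}

\section{Examples}

The two examples below have second-order agents. The first shows the gap on six
agents, and the second enlarges it while keeping the degrees at most six.

\begin{example}\label{hex}
Let $\V=\{0,\dots,5\}$, and let $\Pi_1,\Pi_2$ be the permutation matrices of
$(0\,1)(2\,3)(4\,5)$ and $(1\,2)(3\,4)(5\,0)$. Let $\G_l$ be the complete graph
minus the matching $\Pi_l$, so that $L_l=5I-J+\Pi_l$. Both graphs are connected. The
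algebra generated by $I,L_1,L_2$ contains $J$, hence $\Pi_1$ and $\Pi_2$, and these
permutations generate a transitive group. So any single leader suffices with
switched gains.

Now let agent $0$ be the leader and put $A=k_1\Pi_1+k_2\Pi_2$. Then
$A^2e_0=(k_1^2+k_2^2)e_0+k_1k_2(e_2+e_4)$. It follows that
\[
\mathcal K(k)=\spn\{e_0,\ Ae_0,\ e_2+e_4,\ e_1+e_3+e_5\}
\]
is invariant under $A$ and $J$, and hence under $L(k)$. By Lemma \ref{dim}, constant
gains control at most $8$ of the $12$ state dimensions. Note that all vectors of
$\mathcal K(k)$ take equal values at agents $2$ and $4$.
\end{example}

\begin{example}
Extend $\G_1$ of Example \ref{hex} by complete binary trees of depth $d\ge1$ rooted
at agents $2$ and $4$, so that $n=2^{d+2}+2$. For $1\le i\le d$, list the agents at
depth $i$ in the two trees as $v_1,\dots,v_N$, where $N=2^{i+1}$ and $v_{2b-1},v_{2b}$
are siblings. Add the path $v_2v_3\cdots v_N$ to $\G_2$. Agent $0$ remains the leader.

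The network is controllable with switched gains. Indeed, the six original agents
form a component of $\G_2$, so $\mathcal R(\{0\})$ contains their indicator vector.
The vectors $L_1e_0$, $L_2e_0$, $L_2e_1$ and $L_1e_5$ then give $e_1,e_5,e_2,e_4$,
and $e_3$ follows. Suppose that the unit vectors at all depths less than $i$ have
been obtained. Then $L_1$ gives the sums $e_{v_{2b-1}}+e_{v_{2b}}$ at depth $i$.
Applying $L_2$ once and twice to $e_{v_1}+e_{v_2}$ gives $e_{v_2}-e_{v_3}$ and
$2e_{v_2}-3e_{v_3}+e_{v_4}$. Together with the sibling sums, these yield
$e_{v_1},\dots,e_{v_4}$, and the path yields the rest.

On the other hand, $\mathcal K(k)$ and the indicator vectors of the $d$ depths span
an $L(k)$-invariant subspace. The reason is that its vectors agree at agents $2$ and
$4$ and are constant at each depth. The new edges of $\G_2$ therefore contribute
nothing, and the tree edges contribute a combination of $e_2+e_4$ and the depth
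indicators. By Lemma \ref{dim}, constant gains control at most
$2(d+4)\le2\log_2n+4$ of the $2n$ state dimensions.

The logarithmic order cannot be lowered when $\G_1$ is connected and has bounded
degree. For $k=(1,0)$ we have $Q(k)^2=-I\otimes L_1$, and the vectors $L_1^ie_0$ are
independent for $i$ up to the largest distance from the leader, which is
$\Omega(\log n)$. This is the distance bound of \cite{Zhang}.
\end{example}

\section{Conclusions}

This paper compared constant and switched gains in high-order MANs with $m\ge2$
undirected topologies and one gain per order. Among networks with a connected
first-order topology that one leader can control with switched gains, the worst-case
fraction of leaders needed with constant gains tends to $1-1/m$. Unweighted connected
graphs attain this limit, and graphs of bounded degree approach it. On other
unweighted topologies, each leader controls at most $19m$ dimensions with constant
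gains, and a single leader needs a number of gain changes linear in $n$. The order of
the second term of $\Lambda_m(n)$ remains open. Corollary \ref{sharp} shows only that
it is $O(\sqrt n)$.

\end{document}
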